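# Gaussian Approximation for High Dimensional Time Series with Weakly Dependent Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kolmogorov dependence condition of Qiu, Han, Liu and Caffo constrains a multivariate time series only through its one-dimensional projections. We ask what conditions of this kind say about the whole series. They imply neither mixing nor ergodicity, but we show that they do yield the high dimensional central limit theorem. Consider a stationary $d$-dimensional series with stretched exponential tails. Suppose that its projections are uniformly Kolmogorov dependent at a stretched exponential rate, with a separate threshold at each time point. If the coordinates of the normalized sum of $T$ observations have variances bounded away from zero, then its law is within $CT^{-c}\log(2d)$ of a Gaussian law, uniformly over rectangles. If the projections are $\alpha$-mixing at such a rate and the covariance matrix of the normalized sum has eigenvalues bounded away from zero, the error is at most $T^{-1/2}$ times a power of $\log(dT)$. This is optimal up to that power. The proofs rest on a method of cumulants for high dimensional rectangles.

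**Keywords:** Kolmogorov dependence; Cramér–Wold device; high dimensional central limit theorem; cumulants

## 1 INTRODUCTION

Simultaneous inference on many time series is needed in a variety of fields. One may want confidence intervals for the mean returns of thousands of assets, or for the median signal at every voxel of a brain scan, from a record whose length $T$ is far smaller than the number $d$ of series. Such intervals are usually justified by a Gaussian approximation that is uniform over rectangles. The available results can be grouped by their dependence assumptions.

- **Independent data**: Chernozhukov et al. (2013, 2017) showed that $\log d$ may grow as a power of $T$. Up to logarithmic factors, the error is at most $T^{-1/4}$ in general (Chernozhukov et al., 2022) and $T^{-1/2}$ for nondegenerate covariance matrices (Chernozhukov et al., 2023).

- **Physical dependence**: Zhang and Wu (2017) and Zhang and Cheng (2018) treated series whose coordinates are all functions of one sequence of i.i.d. innovations. The common representation lets one approximate the entire vector by an $m$-dependent series.

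- **Mixing conditions**: Chernozhukov et al. (2019) considered $\beta$-mixing vectors. For $\alpha$-mixing vectors with stretched exponential coefficients, the best rate we know of is $T^{-1/9}$ up to logarithms (Chang et al., 2024), obtained without an eigenvalue condition. Bong et al. (2023) reached $T^{-1/2}$ up to logarithms for nondegenerate $m$-dependent data.

Each of these results assumes that the whole vector forgets its past. Qiu et al. (2021) took a different view. They call a multivariate series Kolmogorov dependent when the scalar series $\{\boldsymbol a^\top\boldsymbol X_t\}$ are weakly dependent, one direction at a time. They showed that the common dependence conditions imply this property, and used it to study rates of estimation. Such rates need only a union bound over directions. Inference needs the joint law of all coordinates. For fixed $d$ the device of Cramér and Wold (1936) supplies that law, but it gives no useful bound when $d$ is much larger than $T$.

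In this paper, we show that the Cramér–Wold principle fails for mixing and holds for the high dimensional central limit theorem. We work with stationary series whose tails and dependence coefficients decay at stretched exponential rates, and we let the thresholds in the Kolmogorov dependence measure vary over time.

The main difficulty is that distant blocks of observations need not be even approximately independent. Blocking and coupling arguments are therefore unavailable. The projections do give very accurate information about any small set of coordinates of the sum, whereas a rectangle involves all $d$ coordinates. We write a smoothed rectangle as a product of $d$ factors and approximate every partial product by a polynomial. The approximation error is then bounded pointwise by residuals whose mean squares can be computed from small sets of coordinates. Approximating all partial products is an idea from Razborov's (2009) proof of Bazzi's (2009) theorem on Boolean formulas, and Hermite approximation of polytopes was studied by Klivans et al. (2008). An additional issue here is that the moments of the sum are only approximately Gaussian, with errors far larger than $1/d$.

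We make three contributions. First, we prove a Gaussian approximation for $\log d=o(T^c)$ under Kolmogorov dependence of the projections and a lower bound on the variances. Secondly, for $\alpha$-mixing projections and a nondegenerate covariance matrix, we obtain the rate $T^{-1/2}$ up to logarithms. To our knowledge this rate is new even when the whole vector is $\alpha$-mixing. Lastly, we give a general cumulant criterion for Gaussian approximation over rectangles, which assumes no independence structure.

### 1.1 Organization

Section 2 states the dependence conditions and shows that they do not imply mixing of the vector. Section 3 presents the Gaussian approximations and two applications. Section 4 contains a discussion. The main results are proved in Section A, using the cumulant criterion of Section B and the lemmas of Section C.

### 1.2 Notation

We write $\|\boldsymbol v\|_q$ for the $\ell_q$ norm of a vector, $\|\mathbf M\|_{\max}$ for the largest absolute entry of a matrix, and $\|Y\|_{L^q}:=(\mathbb E|Y|^q)^{1/q}$. The $j$-th coordinate vector is $\mathbf e_j$. For random vectors in $\mathbb R^d$, or their laws, let
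$$\Delta(\boldsymbol U,\boldsymbol V):=\sup_A|\mathbb P(\boldsymbol U\in A)-\mathbb P(\boldsymbol V\in A)|,$$
where $A$ ranges over all products of $d$ intervals.

We fix $B\ge2$ and $\gamma\in(0,1]$. Positive constants $C,c,C_0,\dots$ depend only on $(B,\gamma)$, and $C,c$ may change between occurrences. Throughout, $T\ge2$, and the law of the series may depend on $(T,d)$.

## 2 DEPENDENCE OF PROJECTIONS

**Definition 2.1.** For a scalar series $\{Y_t\}$ and finite nonempty sets $\mathcal S,\mathcal T\subset\mathbb Z$ with $\max\mathcal S<\min\mathcal T$, let
$$\boldsymbol\kappa^*(Y;\mathcal S,\mathcal T):=\sup_{\{y_t\}}\Big|\mathbb P(Y_t\le y_t,\forall t\in\mathcal S\cup\mathcal T)-\mathbb P(Y_t\le y_t,\forall t\in\mathcal S)\,\mathbb P(Y_t\le y_t,\forall t\in\mathcal T)\Big|.$$

This is the multivariate Kolmogorov distance between the joint law of the two groups and the product of their laws. Qiu et al. (2021) use a common threshold $y_t=y$, which suits the study of one quantile. A sum involves all thresholds, so we use the larger measure $\boldsymbol\kappa^*$.

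Let $\{\boldsymbol X_t\in\mathbb R^d\}_{t\in\mathbb Z}$ be strictly stationary. We consider two conditions.

**Condition 2.1** (Kolmogorov dependent projections). For every $\boldsymbol a\in\mathbb R^d$ and all $\mathcal S,\mathcal T$ with $n=\min\mathcal T-\max\mathcal S\ge1$,
$$\boldsymbol\kappa^*(\boldsymbol a^\top\boldsymbol X;\mathcal S,\mathcal T)\le B^{|\mathcal S|+|\mathcal T|}\exp(-n^\gamma/B).$$

**Condition 2.2** (Mixing projections). For every $\boldsymbol a\in\mathbb R^d$ and $n\ge1$, the series $\{\boldsymbol a^\top\boldsymbol X_t\}$ satisfies $\alpha(n)\le B\exp(-n^\gamma/B)$.

Here $\alpha(n)$ is the supremum of $|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|$ over events $E_1$ and $E_2$ determined by the series at times $t\le0$ and $t\ge n$, respectively. Condition 2.2 clearly implies Condition 2.1.

Condition 2.1 also covers the VAR, weak dependence and physical dependence settings of Theorems 2.1, 2.4 and 2.5 in Qiu et al. (2021), provided that the coefficients decay at a stretched exponential rate and the assumptions hold uniformly over unit directions. Their proofs smooth each indicator separately, and so apply unchanged with separate thresholds.

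Neither condition says that the vector forgets its past. The classical Hilbert transform of white noise shows this.

**Proposition 2.3.** There are stationary series in $\mathbb R^2$, all of whose projections are i.i.d. Gaussian, with each of the following properties:

1. The series is Gaussian and its own mixing coefficients satisfy $\alpha(n)\ge1/(6\pi^2)$ for all $n$.
2. The series is not ergodic.

In the first example, even the normalized sums over $[1,n]$ and $[2n+1,3n]$ remain dependent as $n\to\infty$.

## 3 GAUSSIAN APPROXIMATION

We impose the following tail condition.

**Condition 3.1.** $\mathbb E\boldsymbol X_0=\boldsymbol 0$, and $\|X_{0j}\|_{L^q}\le Bq^{1/\gamma}$ for all $j$ and all $q\ge1$.

Define
$$\boldsymbol W:=\frac1{\sqrt T}\sum_{t=1}^T\boldsymbol X_t,\qquad\boldsymbol\Sigma:=\operatorname{Cov}(\boldsymbol W).$$

**Theorem 3.2** (Kolmogorov dependence). Assume Conditions 2.1 and 3.1, and $\min_j\Sigma_{jj}\ge1/B$. Then
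$$\Delta\{\boldsymbol W,N(\boldsymbol 0,\boldsymbol\Sigma)\}\le CT^{-c}\log(2d).$$

**Theorem 3.3** (Mixing). Assume Conditions 2.2 and 3.1, and $\lambda_{\min}(\boldsymbol\Sigma)\ge1/B$. Then
$$\Delta\{\boldsymbol W,N(\boldsymbol 0,\boldsymbol\Sigma)\}\le\frac{C\{\log(2dT)\}^C}{\sqrt T}.$$

We note three features of these results.

1. Theorem 3.2 allows $\boldsymbol\Sigma$ to be singular, and allows $\log d=o(T^c)$.
2. The factor $T^{-1/2}$ in Theorem 3.3 cannot be improved, since a normalized sum of i.i.d. signs has atoms of that order.
3. The proof of Theorem 3.3 uses only directions with at most $C\{\log(2dT)\}^{40}$ nonzero entries. It is therefore enough that every set of that many coordinates be mixing at the stated rate.

For inference, $\boldsymbol\Sigma$ must be estimated. Let $M=\lfloor T^{1/5}\rfloor$ and $N=\lfloor T/M\rfloor$. For $b=1,\dots,N$, let $\boldsymbol U_b=M^{-1/2}\sum_{t=(b-1)M+1}^{bM}\boldsymbol X_t$, and let $\bar{\boldsymbol U}$ be the average of these vectors. The batch means estimator
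$$\widehat{\boldsymbol\Sigma}:=\frac1N\sum_{b=1}^N(\boldsymbol U_b-\bar{\boldsymbol U})(\boldsymbol U_b-\bar{\boldsymbol U})^\top$$
does not require knowledge of the mean. Sampling from $N(\boldsymbol 0,\widehat{\boldsymbol\Sigma})$ is the block multiplier bootstrap.

**Corollary 1** (Bootstrap). Under the assumptions of Theorem 3.2, with probability at least $1-1/T$, the law $N(\boldsymbol 0,\widehat{\boldsymbol\Sigma})$ is within $CT^{-c}\log(2d)$ of the law of $\boldsymbol W$ in the distance $\Delta$.

The next application concerns quantiles. It needs no moments, and the dependence condition is placed on threshold events for finitely many coordinates. Fix $q\in(0,1)$. Let $Q_j$ be the $q$-quantile of $X_{0j}$, and let $\widehat Q_j$ be the $\lceil Tq\rceil$-th order statistic of $\{X_{tj}\}_{t=1}^T$.

**Corollary 2** (Quantiles). Let $\{\boldsymbol X_t\}$ be stationary and assume the following:

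1. Whenever $E_1=\bigcap_{i\le u}\{X_{s_ij_i}\le x_i\}$, $E_2=\bigcap_{i\le v}\{X_{t_ik_i}\le y_i\}$ and $n=\min t_i-\max s_i\ge1$,
$$|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|\le B^{u+v}\exp(-n^\gamma/B).$$
2. Each $X_{0j}$ has a $B$-Lipschitz density $f_j\le B$ with $f_j(Q_j)\ge1/B$.
3. The covariance matrix $\boldsymbol\Omega$ of $\{T^{-1/2}\sum_{t=1}^TI(X_{tj}\le Q_j)\}_{j\le d}$ has diagonal entries at least $1/B$.

Then
$$\Delta\Big[\big\{\sqrt Tf_j(Q_j)(\widehat Q_j-Q_j)\big\}_{j\le d},\,N(\boldsymbol 0,\boldsymbol\Omega)\Big]\le CT^{-c}\log(2d).$$

## 4 DISCUSSION

Proposition 2.3 and Theorem 3.2 are compatible because of symmetry. Projections see only the symmetric part of the joint cumulant tensor of $\boldsymbol X_{t_1},\dots,\boldsymbol X_{t_k}$. Long range dependence can hide in the remaining part, but that part cancels in the cumulants of a sum. Theorem B.1 shows that these cumulants suffice for rectangles, even when $\log d$ is a power of $T$.

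The results have three limitations. We have not optimized the exponents: the proofs give a small $c$ in Theorem 3.2 and a large power of the logarithm in Theorem 3.3. Polynomially decaying dependence is not covered. We also make no claim under the common-threshold version of Kolmogorov dependence.

## A PROOF OF MAIN RESULTS

### A.1 Proof of Proposition 2.3

*Proof.* Let $\{\xi_t\}$ be i.i.d. $N(0,1)$, and let $\tilde\xi_t=\sum_kh_k\xi_{t-k}$, where $h_k=2/(\pi k)$ for odd $k$ and $h_k=0$ for even $k$. The transfer function is $-i\operatorname{sign}(\lambda)$ on $(-\pi,\pi)$, so $\{\tilde\xi_t\}$ is also i.i.d. $N(0,1)$. Put $\boldsymbol X_t=(\xi_t,\tilde\xi_t)^\top$. At lag $k\ne0$, the autocovariance of $\boldsymbol a^\top\boldsymbol X_t$ is $a_1a_2(h_k+h_{-k})=0$. Hence every projection is i.i.d.

For even $n$, the standard Gaussian variables $n^{-1/2}\sum_{s=1}^n\xi_s$ and $n^{-1/2}\sum_{t=2n+1}^{3n}\tilde\xi_t$ have correlation $r=n^{-1}\sum_{s,t}h_{t-s}\ge1/(3\pi)$. The indicators that they are negative have covariance $\arcsin(r)/(2\pi)\ge1/(6\pi^2)$. Since $\alpha$ is nonincreasing, the first claim follows.

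Now multiply the second coordinate by one independent random sign $\epsilon$. The law of every projection is unchanged. The time average of $X_{t1}X_{t+1,2}$ converges to $2\epsilon/\pi$, so the new series is not ergodic. □

### A.2 Proof of Theorem 3.2

*Proof.* Take $C_0$ from Lemma C.2, put $c_0=1/(2C_0+304)$, and let $\ell$ be the largest even integer not exceeding $T^{c_0}$. We may assume that $T$ is large and $\log(dT)\le\ell$, since otherwise the claimed bound exceeds 1 for suitable constants.

By (C.2), $\Sigma_{jj}\le C$. By Lemma C.2, $\|\Gamma_k(\boldsymbol W)\|_*\le\ell^{-152(k-2)}$ for $3\le k\le\ell^{40}$. Corollary B.5 then bounds the distance by $C\ell^{-1/2}\log(d\ell)\le CT^{-c}\log(2d)$. □

Condition 2.1 entered this proof only through inequality (C.1).

### A.3 Proof of Theorem 3.3

*Proof.* After rescaling and enlarging $B$, assume $\boldsymbol\Sigma\succeq\mathbf I$. Let $\ell$ be the smallest even integer exceeding both $\log(dT)$ and a sufficiently large constant. With $C_0,C_1$ from Lemmas C.2 and C.3, put
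$$\delta=\ell^{C_0}/\sqrt T,\qquad\sigma=\ell^{C_1+10}/\sqrt T.$$
The claim is trivial unless $\delta\le\ell^{-150}$ and $\sigma\le1$.

Let $\boldsymbol V=\boldsymbol W+\sigma\boldsymbol Z$, where $\boldsymbol Z\sim N(\boldsymbol 0,\mathbf I)$ is independent of the data. Its variances are at most $\ell$ by (C.2). Its cumulants of order at least three are those of $\boldsymbol W$, so Lemma C.2 gives assumption (a) of Theorem B.1.

Let $\boldsymbol\xi$ have at most $\ell^{18}$ nonzero entries and $\|\boldsymbol\xi\|_2>\ell^{10}$. Then
$$|\mathbb Ee^{i\boldsymbol\xi^\top\boldsymbol V}|\le3\exp(-\ell^{20}/16-\sigma^2\|\boldsymbol\xi\|_2^2/4).$$
For $\sigma\|\boldsymbol\xi\|_2\le\ell^{10}$ this follows from Lemma C.3. For larger $\boldsymbol\xi$ it follows from the Gaussian factor alone. Since $\sigma^{-2}\le e^\ell$, the integral in assumption (b) is at most $9e^{-\ell^{20}/8}(2\pi e^\ell)^{\ell^{18}/2}\le e^{-\ell^{20}/10}$.

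Theorem B.1 gives $\Delta\{\boldsymbol V,N(\boldsymbol 0,\boldsymbol\Sigma+\sigma^2\mathbf I)\}\le C(\ell^6\delta+1/T)$. Lemma C.4(3), with $L=T$, removes the noise at a cost of $C(\sigma\ell+1/T)$. □

### A.4 Proof of Corollary 1

*Proof.* Let $p$ be the smallest even integer exceeding $3\log(2dT)$. We may assume that $T$ is large and $p\le T^{c'}$ for a small constant $c'$. For $\|\boldsymbol a\|_1\le1$, let $Z_b$ be either $\boldsymbol a^\top\boldsymbol U_b$ or $(\boldsymbol a^\top\boldsymbol U_b)^2-\mathbb E(\boldsymbol a^\top\boldsymbol U_b)^2$. In both cases $\mathbb EZ_b=0$ and $\|Z_b\|_{L^p}\le CMp^{2/\gamma}$.

Expand $\mathbb E(\sum_bZ_b)^p$. Call an index in a term isolated if every other index is at distance at least 2 from it. For a term with an isolated index, expand into products of observations and apply (C.1) on each side of that batch. All such terms together contribute at most $(Tp)^{Cp}e^{-cM^\gamma}\le1$.

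In every other term, the indices form at most $p/2$ clusters. Describing each cluster by a rooted spanning tree shows that there are at most $(1+3p)^pN^{p/2}$ such terms. Thus
$$\Big\|N^{-1}\sum_bZ_b\Big\|_{L^p}\le Cp^{1+2/\gamma}MN^{-1/2}.$$
Also $|\mathbb E(\boldsymbol a^\top\boldsymbol U_1)^2-\boldsymbol a^\top\boldsymbol\Sigma\boldsymbol a|\le C/M$ by (C.2). Apply Markov's inequality and a union bound to the directions $(\mathbf e_j\pm\mathbf e_k)/2$. With probability at least $1-4d^2e^{-p}\ge1-1/T$, polarization gives
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le Cp^CT^{-1/5}\le CT^{-1/10}.$$
The result follows from Lemma C.4(2) and Theorem 3.2. □

### A.5 Proof of Corollary 2

*Proof.* We may assume that $T$ is large and $\log(2d)\le T^{1/10}$. By assumption 1, $\Omega_{jj}\le C$. Choose $L=C\sqrt{\log(2dT)}$ so that $N(\boldsymbol 0,\boldsymbol\Omega)$ gives $(-L,L]^d$ probability at least $1-1/T$. It suffices to treat rectangles $\prod_j(u_j,v_j]$ contained in this cube, because the estimate for the cube itself controls its complement.

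Let $F_j$ be the distribution function of $X_{0j}$. For $|x|\le L$, put
$$y_j(x)=Q_j+\frac{x}{\sqrt Tf_j(Q_j)},\qquad W_j(x)=\frac1{\sqrt T}\sum_{t=1}^T\big[F_j\{y_j(x)\}-I\{X_{tj}\le y_j(x)\}\big].$$
Then $\widehat Q_j\le y_j(x)$ if and only if
$$W_j(x)\le\sqrt T\,[F_j\{y_j(x)\}-q]=x+O(L^2/\sqrt T).$$
The event of interest is therefore a rectangle event for the $2d$ variables $W_j(u_j),W_j(v_j)$.

Their summands are bounded, and satisfy (C.1) by assumption 1 and multilinearity. Replacing every threshold by the corresponding $Q_j$ changes a covariance at lag $n$ by at most $C\min(L/\sqrt T,e^{-c|n|^\gamma})$. It therefore changes the covariance matrix of the sums by at most $C(L/\sqrt T)^{1/2}$ in each entry. In particular, their variances are at least $1/(2B)$. Apply Theorem 3.2 under (C.1), followed by parts (2) and (1) of Lemma C.4. □

## B A CUMULANT CRITERION IN HIGH DIMENSIONS

For a homogeneous polynomial $P$ of degree $k$ on $\mathbb R^d$, define the norm
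$$\|P\|_*:=\inf\Big\{\sum_i|c_i|:\ P(\boldsymbol a)=\sum_ic_i\prod_{q=1}^k\boldsymbol a^\top\boldsymbol h_{iq},\ \ \boldsymbol h_{iq}\in[-1,1]^d\Big\}.$$
It is submultiplicative, and $|P(\boldsymbol a)|\le\|P\|_*\|\boldsymbol a\|_1^k$. Let $\Gamma_k(\boldsymbol V)$ be the polynomial that maps $\boldsymbol a$ to the $k$-th cumulant of $\boldsymbol a^\top\boldsymbol V$.

**Theorem B.1.** There are absolute constants $\ell_0,C$ with the following property. Let $\ell\ge\max(\ell_0,\log d)$ be an even integer. Let $\boldsymbol V\in\mathbb R^d$ be centered, with finite moments of order $\ell^{40}$ and covariance matrix $\boldsymbol\Sigma\succeq\mathbf I$ satisfying $\max_j\Sigma_{jj}\le\ell$. Assume:

(a) For some $\delta\le\ell^{-150}$, we have $\|\Gamma_k(\boldsymbol V)\|_*\le\delta^{k-2}$ for $3\le k\le\ell^{40}$.

(b) For every set $J$ of at most $\ell^{18}$ coordinates,
$$\int_{\boldsymbol\xi\in\mathbb R^J,\ \|\boldsymbol\xi\|_2>\ell^{10}}|\mathbb Ee^{i\boldsymbol\xi^\top\boldsymbol V_J}|^2\,d\boldsymbol\xi\le e^{-\ell^{20}/10}.$$

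Then $\Delta\{\boldsymbol V,N(\boldsymbol 0,\boldsymbol\Sigma)\}\le C(\ell^6\delta+e^{-\ell})$.

We prepare the proof with three lemmas, all under these assumptions. Constants in the proof are absolute, and $\ell_0$ is taken large enough for the numerical inequalities. Set
$$D=\ell^{17},\qquad s=\ell^{18},\qquad K=\ell^{40},\qquad\eta=e\delta^{1/3}\le e\ell^{-50}.$$
Write $\boldsymbol G=\boldsymbol G'+\boldsymbol Z$, with independent $\boldsymbol G'\sim N(\boldsymbol 0,\boldsymbol\Sigma-\mathbf I)$ and $\boldsymbol Z\sim N(\boldsymbol 0,\mathbf I)$. For measurable $F$ of polynomial growth, let $\|F\|_G=\|F(\boldsymbol G)\|_{L^2}$ and $\bar F(\boldsymbol y)=\mathbb EF(\boldsymbol G+\boldsymbol y)$. The symbol $\partial^k$ denotes any product $\partial_{\boldsymbol h_1}\cdots\partial_{\boldsymbol h_k}$ of directional derivatives with all $\boldsymbol h_q\in[-1,1]^d$.

We use two derivative bounds. Call $F$ *$\varrho$-analytic* if it is holomorphic near the tube $\{\boldsymbol z\in\mathbb C^d:\|\operatorname{Im}\boldsymbol z\|_\infty\le\varrho\}$ and bounded by 1 on it. Cauchy's formula on a polydisc of radius $\varrho/k$ then gives
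$$|\partial^kF|\le(k/\varrho)^k\quad\text{on }\mathbb R^d.\tag{B.1}$$
Next, $\bar F(\boldsymbol y)=\mathbb E\{F(\boldsymbol G)\exp(\boldsymbol y^\top\boldsymbol Z-\|\boldsymbol y\|_2^2/2)\}$. A mixed derivative of the exponential at $\boldsymbol 0$ has second moment equal to the permanent of the Gram matrix of the directions. Hence
$$|\partial_{\boldsymbol h_1}\cdots\partial_{\boldsymbol h_k}\bar F(\boldsymbol 0)|\le\sqrt{k!}\,\|F\|_G\prod_q\|\boldsymbol h_q\|_2.\tag{B.2}$$

Let $m_k$ be the part of degree $k$ in the formal series $\exp\{\sum_{j=3}^K\Gamma_j(\boldsymbol V)/j!\}$. Then $m_0=1$ and $m_1=m_2=0$. Moreover, $k!\,m_k$ is a sum of products of cumulants over the partitions of $k$ points into blocks of size at least 3. There are at most $k^k$ partitions, and each product has norm at most $\delta^{k/3}$. Thus $\|m_k\|_*\le\eta^k$. Define the Edgeworth functional by
$$\Lambda(F):=\sum_{k=0}^Km_k(\nabla)\bar F(\boldsymbol 0),\qquad\text{so that}\qquad|m_k(\nabla)\bar F(\boldsymbol 0)|\le\eta^k\sup|\partial^k\bar F(\boldsymbol 0)|.\tag{B.3}$$

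The functional $\Lambda$ is integration against a signed measure $\nu$ with Laplace transform $e^{\boldsymbol a^\top\boldsymbol\Sigma\boldsymbol a/2}\sum_{k\le K}m_k(\boldsymbol a)$. Consequently $\nu$ and $\boldsymbol V$ have the same moments up to order $K$.

Suppose that $F$ depends only on $\boldsymbol x_J$, with $|J|\le s$. The directions in (B.3) may then be restricted to $J$, and (B.2) gives $|\Lambda(F)|\le\sum_k(\eta\sqrt{Ks})^k\|F\|_G\le2\|F\|_G$. The marginal $\nu_J$ therefore satisfies
$$\int|F|\,d|\nu_J|\le2\|F\|_G.\tag{B.4}$$

Call $F$ *local* if, for some $J$ with $|J|\le s$, it is a monomial in $\boldsymbol x_J$ of degree at most $s$ times a function of $\boldsymbol x_J$ bounded by 1.

**Lemma B.2.** Every local $F$ satisfies $|\mathbb EF(\boldsymbol V)-\Lambda(F)|\le e^{-\ell^{19}}$.

*Proof.* Let $\boldsymbol\xi\in\mathbb R^J$. If $\|\boldsymbol\xi\|_2\le\ell^{10}$, then $\operatorname{Var}(\boldsymbol\xi^\top\boldsymbol G_J)\le\ell^{39}$. By Taylor's formula, the equality of moments and (B.4), the Fourier transforms of $\boldsymbol V_J$ and $\nu_J$ differ at $\boldsymbol\xi$ by at most
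$$4(2K\ell^{39})^{K/2}/K!\le4(2e^2/\ell)^{K/2}\le e^{-K}.$$
If $\|\boldsymbol\xi\|_2>\ell^{10}$, then
$$|\widehat\nu_J(\boldsymbol\xi)|\le\exp\big(-\|\boldsymbol\xi\|_2^2/2+K\eta\sqrt s\,\|\boldsymbol\xi\|_2\big)\le e^{-\|\boldsymbol\xi\|_2^2/4}.$$
By (b) and Plancherel's theorem, $\boldsymbol V_J$ has a density within $2e^{-\ell^{20}/20}$ of that of $\nu_J$ in $L^2(\mathbb R^J)$.

The cube $[-K,K]^J$ thus contributes at most $2K^s(2K)^{s/2}e^{-\ell^{20}/20}$ to the error. Outside the cube, $|F(\boldsymbol x)|\le K^s\sum_{j\in J}(x_j/K)^K$. By the equality of moments and (B.4), this region contributes at most $4sK^s(2\ell/K)^{K/2}$. The sum of the two bounds is below $e^{-\ell^{19}}$. □

**Lemma B.3.** Let $g$ be $\ell^{-4}$-analytic and real on $\mathbb R^d$. Let $p$ be its orthogonal projection, for $\|\cdot\|_G$, onto polynomials of degree at most $D$. Then the absolute coefficients of $p$ sum to at most $e^{2\ell^{18}}$, and
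$$\|\partial^k(g-p)\|_G\le\ell^{45k}e^{-\ell^3},\qquad0\le k\le K.\tag{B.5}$$

*Proof.* Let $\mathcal P_n$ be the projection onto degree at most $n$, with $\mathcal P_n=0$ for $n<0$. We use three standard properties of the Hermite expansion of a smooth function $u$ with bounded derivatives (see Nourdin and Peccati, 2012, Chapters 1–2). First,
$$\mathcal P_nu(\boldsymbol x)=\sum_{k\le n}\frac1{k!}\sum_{j_1,\dots,j_k}\mathbb E\{\partial_{j_1}\cdots\partial_{j_k}u(\boldsymbol G)\}\ \mathbb E\prod_{q=1}^k(x_{j_q}+iG_{j_q}).$$
Second, $\partial_{\boldsymbol h}\mathcal P_n=\mathcal P_{n-1}\partial_{\boldsymbol h}$. Third, if $u_j$ is the Hermite component of degree $j$ and $\boldsymbol G_1,\dots,\boldsymbol G_r$ are independent copies of $\boldsymbol G$, then
$$\mathbb E\{\partial_{\boldsymbol G_1}\cdots\partial_{\boldsymbol G_r}u(\boldsymbol G)\}^2=\sum_{j\ge r}\frac{j!}{(j-r)!}\|u_j\|_G^2.$$

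The first property and (B.1) bound the coefficient sum by $\sum_{k\le D}\{ed\ell^4(1+\sqrt{D\ell})\}^k\le e^{2\ell D}$.

By the second property, $\partial^k(g-p)=(1-\mathcal P_{D-k})\partial^kg$. For $\ell^3\le k\le K$, its norm is at most $(k\ell^4)^k\le\ell^{44k}$, which implies (B.5). For $k<\ell^3$, use the third property with $r=\ell^3$. Since $\mathbb E\|\boldsymbol G\|_\infty^2\le C\ell^2$, inequality (B.1) gives
$$\|\partial^k(g-p)\|_G\le\frac{(2\ell^7)^{k+r}(C\ell)^r}{(D/2)^{r/2}}\le(2\ell^7)^k(C/\sqrt\ell)^r.$$
This also implies (B.5). □

The next lemma is the key step. It passes from local functions to a product over all coordinates.

**Lemma B.4.** Let $g=\prod_{j=1}^d\varphi_j$, where each $\varphi_j$ is $\ell^{-4}$-analytic, real on $\mathbb R^d$, and depends only on $x_j$. Let $\chi$ depend on at most $D$ coordinates, with $|\chi|\le1$. Then
$$|\mathbb E(\chi g)(\boldsymbol V)-\Lambda(\chi g)|\le6de^{-\ell^3}.$$

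*Proof.* Each partial product $g_j=\varphi_1\cdots\varphi_j$ is $\ell^{-4}$-analytic. Let $p_j=\mathcal P_Dg_j$, with $g_0=p_0=1$, and define the residuals
$$\omega_j:=p_j-\varphi_jp_{j-1}=(p_j-g_j)-\varphi_j(p_{j-1}-g_{j-1}).\tag{B.6}$$
Since $|\varphi_j|\le1$, induction gives the pointwise bound
$$|p_d-g|\le\sum_{j=1}^d|\omega_j|.\tag{B.7}$$

The second expression in (B.6), together with (B.1), (B.5) and the Leibniz rule, gives $\|\partial^k\omega_j\|_G\le2(2\ell^{45})^ke^{-\ell^3}$ for $k\le K$. By (B.3), the Leibniz rule and the Cauchy–Schwarz inequality,
$$|\Lambda(\omega_j^2)|\le4e^{-2\ell^3}\sum_{k\le K}(4\eta\ell^{45})^k\le8e^{-2\ell^3}.$$
The first expression in (B.6) shows that $\omega_j^2$ is a linear combination of local functions, with absolute coefficients summing to at most $4e^{4\ell^{18}}$. Lemma B.2 therefore gives $\mathbb E\omega_j(\boldsymbol V)^2\le9e^{-2\ell^3}$. By (B.7),
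$$\mathbb E|p_d(\boldsymbol V)-g(\boldsymbol V)|\le3de^{-\ell^3}.\tag{B.8}$$
The function $\chi p_d$ is also a combination of local functions, so
$$|\mathbb E(\chi p_d)(\boldsymbol V)-\Lambda(\chi p_d)|\le e^{2\ell^{18}-\ell^{19}}\le e^{-\ell^3}.\tag{B.9}$$

It remains to bound $\Lambda(F)$ for $F=\chi(g-p_d)$. Split each direction in $\partial^k\bar F(\boldsymbol 0)$ into its part on the coordinates of $\chi$ and its part on the other coordinates. Derivatives of the second kind act only on $g-p_d$ and are bounded by (B.5). By (B.2), each derivative of the first kind costs at most $\sqrt{KD}\le\ell^{45}$. Thus $|\partial^k\bar F(\boldsymbol 0)|\le(2\ell^{45})^ke^{-\ell^3}$, and (B.3) gives $|\Lambda(F)|\le2e^{-\ell^3}$. Combining this with (B.8) and (B.9) proves the lemma. □

*Proof of Theorem B.1.* It suffices to consider a compact rectangle $A=\prod_j[u_j,v_j]$.

*Step 1: reduction to $\Lambda$.* Define
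$$\varphi_j(x)=\big\{1+e^{\ell^4(x-v_j)-\ell^2}\big\}^{-1}\big\{1+e^{\ell^4(u_j-x)-\ell^2}\big\}^{-1},\qquad g(\boldsymbol x)=\prod_j\varphi_j(x_j).$$
Since $\operatorname{Re}e^w>0$ when $|\operatorname{Im}w|\le1$, each $\varphi_j$ is $\ell^{-4}$-analytic. Let $\chi_j$ be the indicator that $x_j$ lies outside $[u_j,v_j]$ but within $2\ell^{-2}$ of it. Comparing factors one at a time gives
$$\Big|I_A-g\prod_j(1-\chi_j)\Big|\le2de^{-\ell^2}.\tag{B.10}$$

Let $F_r=g\sum_{|J|\le r}(-1)^{|J|}\prod_{j\in J}\chi_j$. The Bonferroni inequalities give
$$F_{2\ell+1}\le g\prod_j(1-\chi_j)\le F_{2\ell}.\tag{B.11}$$
For $r\in\{2\ell,2\ell+1\}$, the sum defining $F_r$ has at most $e^{3\ell^2}$ terms. Hence Lemma B.4 yields
$$|\mathbb EF_r(\boldsymbol V)-\Lambda(F_r)|\le e^{-\ell}.\tag{B.12}$$

*Step 2: Gaussian smoothing.* This step is a complex-analytic form of the derivative bounds of Anderson et al. (1998). Let $\phi$ be the standard Gaussian density, and put $Hw(z)=\int w(x)\phi(x-z)\,dx$ and $\tau=e^{-\ell^2/2}$. For $z=y+iv$ with $|v|\le\ell^{-2}$, we have $\phi(x-z)/\phi(x-y)=e^{iv(x-y)+v^2/2}$. This ratio is within $1/4$ of 1 when $|x-y|\le\ell$, and always within 3 of 1. So for $0\le w\le1$,
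$$|Hw(z)-Hw(y)|\le Hw(y)/4+3\tau.\tag{B.13}$$

Put $t=H(1-\varphi_j)(y)\in[0,1]$. We claim that $H\chi_j(y)\le Ct/\ell+2\tau$. Consider the strip $(v_j,v_j+2\ell^{-2}]$. If $|y-v_j|>\ell+1$, its mass under $\phi(\cdot-y)$ is at most $\tau$. Otherwise $\phi(\cdot-y)$ varies by a factor of at most $e^3$ on $[v_j,v_j+2/\ell]$. Since $1-\varphi_j\ge1/2$ on the right half of this interval, the mass of the strip is at most $4e^3t/\ell$. The other strip is treated in the same way, which proves the claim.

For complex $|\zeta|\le2$, apply (B.13) to $1-\varphi_j$ and to $\varphi_j\chi_j$. This gives
$$|H\{\varphi_j(1+\zeta\chi_j)\}(z)|\le1-3t/4+Ct/\ell+14\tau\le1+14\tau.$$
Let $R_\zeta=g\prod_j(1+\zeta\chi_j)$. Conditioning on $\boldsymbol G'$ gives
$$\bar R_\zeta(\boldsymbol z)=\mathbb E\prod_jH\{\varphi_j(1+\zeta\chi_j)\}(G'_j+z_j).$$
Since $(1+14\tau)^d\le2$, the function $\bar R_\zeta/2$ is $\ell^{-2}$-analytic. By (B.1) and (B.3), for $|\zeta|\le2$,
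$$|\mathbb ER_\zeta(\boldsymbol G)|\le2,\qquad|\Lambda(R_\zeta)-\mathbb ER_\zeta(\boldsymbol G)|\le2\sum_{k=3}^K(\eta k\ell^2)^k\le C\ell^6\delta.\tag{B.14}$$
The last step holds because each term of the sum is at most half of the preceding one.

*Step 3: conclusion.* The two expressions bounded in (B.14) are polynomials in $\zeta$. By Cauchy's inequality, their coefficients of $\zeta^q$ are at most $2\cdot2^{-q}$ and $C\ell^6\delta\,2^{-q}$ in absolute value. The function $F_r$ is obtained by truncating $R_\zeta$ at degree $r$ and setting $\zeta=-1$. Hence
$$|\Lambda(F_r)-\mathbb ER_{-1}(\boldsymbol G)|\le C\ell^6\delta+2^{1-r}.$$
Since $R_{-1}=g\prod_j(1-\chi_j)$, combining this with (B.10)–(B.12) completes the proof. □

Adding noise removes the eigenvalue condition and assumption (b).

**Corollary B.5.** Let $\boldsymbol W\in\mathbb R^d$ be centered, with covariance matrix $\boldsymbol\Sigma$ satisfying $1/B\le\Sigma_{jj}\le B$. Let $\ell\ge\max(2,\log d)$ be even, and suppose that $\|\Gamma_k(\boldsymbol W)\|_*\le\ell^{-152(k-2)}$ for $3\le k\le\ell^{40}$. Then
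$$\Delta\{\boldsymbol W,N(\boldsymbol 0,\boldsymbol\Sigma)\}\le C\ell^{-1/2}\log(d\ell).$$

*Proof.* We may assume $\ell\ge\max(\ell_0,2B)$. Put $\sigma^2=2B/\ell$ and $\boldsymbol V=\boldsymbol W/\sigma+\boldsymbol Z$, with independent $\boldsymbol Z\sim N(\boldsymbol 0,\mathbf I)$. The covariance assumptions of Theorem B.1 hold. Assumption (a) holds with $\delta=\ell^{-150}$, because $\sigma^{-k}\le\ell^{2(k-2)}$ for $k\ge3$. Assumption (b) holds because $|\mathbb Ee^{i\boldsymbol\xi^\top\boldsymbol V}|\le e^{-\|\boldsymbol\xi\|_2^2/2}$. Apply the theorem, and then Lemma C.4(3) with $L=\ell$. □

**Remark B.6.** Let $\epsilon\in(0,1/2)$, and suppose that a random vector has the same moments as a standard Gaussian vector up to degree $\{C\epsilon^{-1}\log(2d/\epsilon)\}^{80}$. By Corollary B.5, it assigns every intersection of $d$ half-spaces a probability within $\epsilon$ of the Gaussian one. The related bounded independence results of Diakonikolas et al. (2010) and Gopalan et al. (2010) require an order that is polynomial in $d$.

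## C SUPPORTING LEMMAS

Lemmas C.1 and C.2 bound the cumulants of $\boldsymbol W$, and Lemma C.3 bounds its characteristic function. Lemma C.4 collects facts about Gaussian vectors.

**Lemma C.1.** Assume Conditions 2.1 and 3.1. Let $Y_t=\boldsymbol a^\top\boldsymbol X_t$ with $\|\boldsymbol a\|_1\le1$. If $\min t_i-\max s_i\ge m\ge1$, with repeated times allowed, and $k=u+v$, then
$$\Big|\operatorname{Cov}\Big(\prod_{i=1}^uY_{s_i},\prod_{i=1}^vY_{t_i}\Big)\Big|\le(Cmk^{1/\gamma})^ke^{-cm^\gamma}.\tag{C.1}$$
In particular,
$$\sum_{n\in\mathbb Z}(1+|n|)\,|\operatorname{Cov}(Y_0,Y_n)|\le C.\tag{C.2}$$

*Proof.* Clipping $Y_t$ to $[-m,m]$ gives $m-\int_{-m}^mI(Y_t\le y)\,dy$. Expanding the products and applying Condition 2.1 bounds the covariance of the clipped products by $(3mB)^ke^{-m^\gamma/B}$.

By Minkowski's inequality, $\|Y_t\|_{L^q}\le Bq^{1/\gamma}$, and so $\mathbb P(|Y_t|>m)\le Ce^{-cm^\gamma}$. By the Cauchy–Schwarz and Hölder inequalities, clipping changes the covariance by at most $(Ck^{1/\gamma})^ke^{-cm^\gamma}$. This proves (C.1), and the case $k=2$ gives (C.2). □

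Splitting a cumulant at a large gap is classical (Saulis and Statulevičius, 1991; Doukhan and Neumann, 2007). The point of the next lemma is that scalar bounds control the much stronger norm $\|\cdot\|_*$.

**Lemma C.2.** Assume Condition 3.1 and (C.1). There is a constant $C_0$ such that, for every integer $\ell\ge\max\{C,\log(dT)\}$,
$$\|\Gamma_k(\boldsymbol W)\|_*\le(\ell^{C_0}/\sqrt T)^{k-2},\qquad3\le k\le\ell^{40}.$$

*Proof.* Let $K=\ell^{40}$ and $m=\lceil\ell^{42/\gamma}\rceil$. Write $T^{k/2}\Gamma_k(\boldsymbol W)$ as the sum over $(t_1,\dots,t_k)\in\{1,\dots,T\}^k$ of
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\mathbb E\prod_{i\in b}\boldsymbol a^\top\boldsymbol X_{t_i},\tag{C.3}$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$. The absolute coefficients in (C.3) sum to at most $k^{2k}$. Let $P_1$ collect the tuples whose consecutive gaps, after sorting, are all at most $m$. Let $P_2$ collect the rest.

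There are at most $T(3km)^k$ tuples in $P_1$. Since $K\ge\log d$, the variable $\|\boldsymbol X_0\|_\infty$ has $L^K$ norm at most $eBK^{1/\gamma}$. By convexity and Hölder's inequality, the factor indexed by $b$ in (C.3) has $\|\cdot\|_*$ norm at most $(eBK^{1/\gamma})^{|b|}$. Hence $\|P_1\|_*\le T\ell^{Ck}$.

For a tuple in $P_2$, factor each moment in (C.3) across one fixed gap longer than $m$. The result is a mixed cumulant of two independent groups, and so vanishes. By (C.1), the errors made in factoring give $|P_2(\boldsymbol a)|\le T^k\ell^{Ck}e^{-cm^\gamma}$ for $\|\boldsymbol a\|_1\le1$. The symmetric tensor of $P_2$ has $d^k$ entries, given by the polarization formula
$$\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,P_2\Big(\sum_q\epsilon_q\mathbf e_{j_q}\Big).$$
Summing their absolute values gives
$$\|P_2\|_*\le(edT\ell^C)^ke^{-cm^\gamma}\le\exp(2\ell^{41}-c\ell^{42})\le1.$$
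Thus $\|\Gamma_k(\boldsymbol W)\|_*\le T^{1-k/2}\ell^{Ck}$. The claim follows from $k\le3(k-2)$. □

The following proof starts from an expansion of the type used by Tikhomirov (1980).

**Lemma C.3.** Assume Conditions 2.2 and 3.1, and $\boldsymbol\Sigma\succeq\mathbf I$. There is a constant $C_1$ with the following property. If $\ell\ge\max(C,\log T)$ is an integer, $\boldsymbol\xi$ has at most $\ell^{18}$ nonzero entries, and $\ell^{10}\le\|\boldsymbol\xi\|_2\le\ell^{-C_1}\sqrt T$, then
$$|\mathbb Ee^{i\boldsymbol\xi^\top\boldsymbol W}|\le3e^{-\ell^{20}/16}.$$

*Proof.* Let $L=\ell^{21}$ and $m=\lceil\ell^{22/\gamma}\rceil$. For large $C_1$, the assumptions force $T\ge2m$. Split $\boldsymbol\xi^\top\boldsymbol W=U_0+\dots+U_N$ into consecutive block sums. The first block has fewer than $m$ terms and the others have exactly $m$. Put
$$\epsilon=mBL^{1/\gamma}\ell^9\|\boldsymbol\xi\|_2/\sqrt T\ \ge\ \|U_1\|_{L^L},\qquad v=\mathbb EU_1^2+2\mathbb EU_1U_2.$$
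Expanding in autocovariances and using (C.2), we get $|v/m-\boldsymbol\xi^\top\boldsymbol\Sigma\boldsymbol\xi/T|\le C\|\boldsymbol\xi\|_1^2/(mT)$. Consequently
$$3\epsilon^2\ge v\ge\frac{m\|\boldsymbol\xi\|_2^2}{2T}\ge\ell^{-C}\epsilon^2.\tag{C.4}$$
By choosing $C_1$ large, we can make $\epsilon$, $Lv$ and $\epsilon^3/v$ smaller than any prescribed constant.

Let $\Pi_j=e^{i(U_0+\dots+U_j)}$, $f_j=\mathbb E\Pi_j$, $z_j=e^{iU_j}-1$ and $b_q=\mathbb E(z_1\cdots z_q)$. Iterating $\Pi_j=\Pi_{j-1}+z_j\Pi_{j-1}$ gives, for $j\ge L$,
$$\Pi_j=\Pi_{j-1}+\sum_{q=1}^{L-1}z_j\cdots z_{j-q+1}\Pi_{j-q-1}+z_j\cdots z_{j-L+1}\Pi_{j-L}.$$
In the $q$-th summand, block $j-q$ separates the product of the $z$'s from $\Pi_{j-q-1}$. Complex variables bounded by 1 and separated by $m$ steps have covariance at most $16\alpha(m)$ in absolute value (Ibragimov, 1962). The last term has expectation at most $\epsilon^L$ in absolute value. Therefore
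$$f_j=f_{j-1}+\sum_{q=1}^{L-1}b_qf_{j-q-1}+O(e^{-L}).\tag{C.5}$$

Taylor expansion gives $b_1=-\mathbb EU_1^2/2+O(\epsilon^3)$ and $b_2=-\mathbb EU_1U_2+O(\epsilon^3)$. Hölder's inequality gives $|b_q|\le\epsilon^q$. Thus $\sum_qb_q=-v/2+O(\epsilon^3)$ and $\sum_qq|b_q|\le C\epsilon^2$.

For $j\ge2L$, put $\mu_j=\max_{j-2L\le i<j}|f_i|$. Applying (C.5) at the preceding indices shows that $|f_{j-q-1}-f_{j-1}|\le Cq(\epsilon^2\mu_j+e^{-L})$ for $q<L$. Substituting this in (C.5), and using $C\epsilon^3\le v/8$, yields
$$|f_j|\le(1-v/2)|f_{j-1}|+(v/8)\mu_j+C_2e^{-L}.$$
Let $\theta=1-v/4$, so that $\theta^{2L}\ge1/2$. The bound
$$|f_j|\le2\theta^j+3C_2e^{-L}/v$$
is trivial for $j<2L$, and follows by induction for larger $j$. Finally, (C.4) gives $Nv\ge\|\boldsymbol\xi\|_2^2/4$ and $1/v\le2e^\ell$. Taking $j=N$ proves the lemma. □

**Lemma C.4.** Let $\boldsymbol G\sim N(\boldsymbol 0,\boldsymbol\Sigma)$ with $\min_j\Sigma_{jj}\ge1/B$.

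1. Moving every face of a rectangle by at most $t$ changes its probability under $\boldsymbol G$ by at most $Ct\sqrt{\log(2d)}$.
2. For every covariance matrix $\boldsymbol\Sigma'$, we have $\Delta\{\boldsymbol G,N(\boldsymbol 0,\boldsymbol\Sigma')\}\le C\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_{\max}^{1/2}\log(2d)$.
3. Let $\boldsymbol W$ be any random vector, and let $\boldsymbol Z\sim N(\boldsymbol 0,\mathbf I)$ be independent of $\boldsymbol W$ and $\boldsymbol G$. For $\sigma>0$ and $L\ge2$,
$$\Delta(\boldsymbol W,\boldsymbol G)\le\Delta(\boldsymbol W+\sigma\boldsymbol Z,\boldsymbol G+\sigma\boldsymbol Z)+C\sigma\log(2dL)+2/L.$$

*Proof.* Part 1 is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), and part 2 is the Gaussian comparison inequality of Chernozhukov et al. (2022). Both are applied to $(\boldsymbol G,-\boldsymbol G)$.

For part 3, put $t=\sigma\sqrt{2\log(2dL)}$, so that $\mathbb P(\sigma\|\boldsymbol Z\|_\infty>t)\le1/L$. Enlarge or shrink the rectangle by $t$ when adding the noise to $\boldsymbol W$, and again when removing it from $\boldsymbol G$. Then apply part 1. □
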